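\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\Null}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lev}{\mathrm{lev}_{\le0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
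\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Perturbation Resilience of the Adaptive Projected Subgradient Method with Application to MIMO Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which perturbations the adaptive projected subgradient method (APSM) can absorb. Strong convergence of the method is known for absolutely summable perturbations, provided that the solution set has a relative interior with respect to a hyperplane. For every such set, we replace summability by a condition that is necessary and sufficient for convergence on all problems with that solution set. If the set has an interior point or is a hyperplane, the condition is that the series of perturbations converges. Otherwise, the components normal to the hyperplane must also have finite square variation. The assumption on the set is exact as well: it holds if and only if all perturbations of finite square variation leave the iterates bounded. These results hold in any real Hilbert space, and in finite dimension they settle the question for every closed convex solution set. As an application, we obtain convergent superiorized MIMO detectors with nonsummable perturbations.
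\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} estimation problems in signal processing can be posed as the search for a point in an intersection of convex sets, each of which encodes a measurement or a piece of prior knowledge \cite{Com93}. Projection algorithms solve such problems with inexpensive iterations. Superiorization \cite{CDH10} deliberately perturbs these iterations in order to favor feasible points with a small value of a secondary objective. Which perturbations may be used is decided by a resilience theorem for the underlying algorithm, and such theorems usually ask for the norms of the perturbations to be summable.

For online problems, where each iteration brings a new convex cost function, a standard algorithm is the adaptive projected subgradient method (APSM) of Yamada and Ogura \cite{YO05}. Fink, Cavalcante, and Sta\'nczak \cite[Theorem~2]{FCS} have proved that it withstands perturbations $(\be_n)_{n\in\NN}$ with $\sum_n\|\be_n\|<\infty$. In particular, the perturbed iterates converge strongly if the set $\Omega$ of common solutions has a relative interior with respect to a hyperplane. Summability gives no credit for cancellation, so it excludes, e.g., oscillating or random perturbations of size $1/n$.

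This study has two objectives. The first is to extend the convergence guarantees of \cite{FCS} to nonsummable perturbations, with explicit bounds on the accumulated cost (Theorem~\ref{thm:apsm}). The second is to show that the resulting conditions for strong convergence cannot be weakened (Theorems~\ref{thm:exact} and~\ref{thm:geometry}). In finite dimension, the perturbations that guarantee convergence for a given solution set $\Omega$ are exactly the following.
\begin{itemize}
\item If $\Omega$ has an interior point or is a hyperplane: those for which $\sum_n\be_n$ converges.
\item If $\Omega$ has codimension one and is not a hyperplane: those for which $\sum_n\be_n$ converges and the components normal to $\Omega$ have finite square variation.
\item If $\Omega$ has codimension at least two: none.
\end{itemize}

\subsection{Relation to Existing Studies on Perturbation Resilience}
The analysis in \cite{FCS} rests on quasi-Fej\'er monotonicity \cite{Com01}. Summability is also the hypothesis of the resilience results for string averaging in \cite{BRZ} and of the recent studies \cite{BC26,RC26}. The authors of \cite{CR15,CRZ} instead bound each perturbation in terms of the current constraint violation. Nonsummable errors are treated in \cite{LMT,Uba} for other algorithms, which are stabilized by Tikhonov regularization or by shrinking projections. To our knowledge, no exact description of the perturbations tolerated by the APSM has been published.

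Without perturbations, Raik's theorem states that a sequence has finite length if it is Fej\'er monotone relative to a set with an interior point (see \cite[Proposition~5.10]{BC11}). The hyperplane condition is due to \cite{YO05}. The authors of \cite{BDM} give a related finite dimensional result and a rotating counterexample in codimension two, which we adapt in Theorem~\ref{thm:exact}(c).

Our treatment of interior points borrows a classical idea from reflection problems and sweeping processes \cite{Tan79,MM93,KMR}: after the input is subtracted, a ball inside the constraints bounds the total length of the corrections, even if the input has unbounded variation. Proposition~\ref{prop:shift} adapts this idea to the APSM. It does not control the direction normal to a hyperplane. The new ingredients are the estimate for that direction (Lemma~\ref{lem:energy} and Theorem~\ref{thm:abstract}) and the converse results.

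\subsection{Preliminaries and Notation}
Throughout, $\cH\neq\{\Null\}$ is a real Hilbert space, vectors are set in boldface, $\NN:=\{0,1,\dots\}$, and $(t)_+:=\max\{t,0\}$. We write $P_\cC$ for the projector onto a nonempty closed convex set $\cC$, $d(\cdot,\cC)$ for the distance to $\cC$, and $\lev\Theta:=\{\bx\in\cH\mid\Theta(\bx)\le0\}$. Hyperplanes and linear varieties are closed. A series converges if its partial sums converge in norm.

A set $\cC$ has a \emph{relative interior with respect to} a linear variety $\cV$ if it contains a disc
\begin{equation}\label{eq:disc}
\cU:=\{\bu\in\cV\mid\|\bu-\tilde\bu\|\le\rho\},\quad\tilde\bu\in\cV,\ \rho>0.
\end{equation}
Both $\cV=\cH$ and $\cV=\{\tilde\bu\}$ are allowed. Given $\cV$, we denote by $P$ the orthogonal projector onto the subspace $\cV-\cV$, and we set $Q:=I-P$.

\begin{definition}
Let $\kappa\in[0,1]$. A mapping $T:\cH\to\cH$ is \emph{$\kappa$-attracting relative to} $\cC\subset\cH$ if $(\forall\bx\in\cH)(\forall\bu\in\cC)$
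\[
\|T(\bx)-\bu\|^2\le\|\bx-\bu\|^2-\kappa\|T(\bx)-\bx\|^2.
\]
\end{definition}

\begin{fact}\label{fact:sg}
The projector $P_\cC$ is $1$-attracting relative to $\cC$ \cite{BC11}. Let $\Theta:\cH\to[0,\infty)$ be continuous and convex with $\lev\Theta\neq\emptyset$, let $\Theta'(\bx)$ be a subgradient at $\bx$, and let $\lambda\in[0,2]$. Then
\begin{equation}\label{eq:sg}
S(\bx):=\begin{cases}
\bx-\lambda\frac{\Theta(\bx)}{\|\Theta'(\bx)\|^2}\Theta'(\bx)&\text{if }\Theta'(\bx)\neq\Null,\\
\bx&\text{otherwise}
\end{cases}
\end{equation}
is $(1-\lambda/2)$-attracting relative to $\lev\Theta$, and
\begin{equation}\label{eq:loss}
\lambda\Theta(\bx)=\|\Theta'(\bx)\|\,\|S(\bx)-\bx\|.
\end{equation}
\end{fact}

Indeed, $\Theta'(\bx)=\Null$ implies $\Theta(\bx)=0$. Otherwise, by the subgradient inequality, $S$ reduces the squared distance to each zero of $\Theta$ by at least $\lambda(2-\lambda)\Theta(\bx)^2/\|\Theta'(\bx)\|^2$, and $\lambda(2-\lambda)\ge(1-\lambda/2)\lambda^2$.

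\begin{definition}[see, e.g., \cite{LL}]
The \emph{square variation} of a sequence $(\be_n)_{n\in\NN}$ in $\cH$ or in $\RR$ is
\[
V_2\big((\be_n)_n\big):=\sup\bigg(\sum_k\Big\|\sum_{n\in I_k}\be_n\Big\|^2\bigg)^{1/2},
\]
where $(I_k)_k$ ranges over the finite families of disjoint finite intervals of $\NN$.
\end{definition}

\begin{fact}\label{fact:var}
\textup{(i)} $V_2$ is subadditive, it is unchanged by inserting zeros, and it is at most $\sum_n\|\be_n\|$.

\textup{(ii)} If $V_2((\be_n)_n)<\infty$, then $V_2((\be_n)_{n\ge m})\to0$ as $m\to\infty$. In particular, $\sum_n\be_n$ converges.

\textup{(iii)} Split $\NN$ into consecutive finite intervals $J_0,J_1,\dots$, and suppose that $(-1)^k\xi_n\ge0$ for $n\in J_k$. If $m_k:=\sum_{n\in J_k}|\xi_n|$ is nonincreasing, then
\[
\textstyle\sum_km_k^2\le V_2((\xi_n)_n)^2\le2\sum_km_k^2.
\]
\end{fact}

Part (i) follows from the definition and the triangle inequality. If (ii) failed, we could join arbitrarily many disjoint families, each contributing a fixed positive amount. In (iii), the family $(J_k)_k$ gives the lower bound. For the upper bound, the intervals contained in $J_k$ contribute at most $m_k^2$ together. At most one other interval begins in $J_k$, and its sum has modulus at most $m_k$.

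\section{Resilience of the Adaptive Projected Subgradient Method to Nonsummable Perturbations}\label{sec:suff}
In this section, we first study the recursion
\begin{equation}\label{eq:rec}
\bz_n:=\bx_n+\be_n,\quad\bx_{n+1}:=T_n(\bz_n),\quad\bx_0\in\cH,
\end{equation}
where every $T_n$ is $\kappa$-attracting relative to the disc $\cU$ in \eqref{eq:disc}. We denote the corrections by $\bd_n:=\bx_{n+1}-\bz_n$. All statements concern individual trajectories, so $\be_n$ and $T_n$ may depend on the iterates. Proposition~\ref{prop:shift} and Lemma~\ref{lem:energy} lead to Theorem~\ref{thm:abstract}, from which we deduce the result for the APSM, Theorem~\ref{thm:apsm}.

Perturbations parallel to $\cV$ can be removed by moving the reference point inside the disc.

\begin{prop}\label{prop:shift}
Suppose that, for some $r\in(0,\rho]$,
\begin{equation}\label{eq:margin}
(\forall n\in\NN)\quad\Big\|\sum_{k<n}P\be_k\Big\|\le\rho-r.
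\end{equation}
Define $\bu_n:=\tilde\bu+\sum_{k<n}P\be_k$, $\bp_n:=P(\bx_n-\bu_n)$, and
\[
\sigma_n:=\|\bx_n-\bu_n+Q\be_n\|^2-\|\bx_{n+1}-\bu_{n+1}\|^2.
\]
Then $\bp_{n+1}-\bp_n=P\bd_n$ and
\begin{equation}\label{eq:diss}
\sigma_n\ge2r\|P\bd_n\|+\kappa\|\bd_n\|^2.
\end{equation}
\emph{Proof:} See Appendix~\ref{apx:shift}.
\end{prop}

The next lemma is applied to the signed distances $h_n$ and $g_n$ of $\bx_n$ and $\bz_n$ from a hyperplane. It bounds the total increase of the squared distance that is caused by the perturbations.

\begin{lemma}\label{lem:energy}
Let $(h_n)_{n\in\NN}$ and $(\xi_n)_{n\in\NN}$ be real sequences, and define $g_n:=h_n+\xi_n$, $\delta_n:=h_{n+1}-g_n$, and $c_n:=|\delta_n|(|g_n|+|h_{n+1}|)$. If $v:=V_2((\xi_n)_{n\ge m})<\infty$, then $(\forall N\ge m)$
\[
\sum_{n=m}^{N-1}(g_n^2-h_n^2)\le2v|h_N|+4v\bigg(\sum_{n=m}^{N-1}c_n\bigg)^{1/2}+5v^2.
\]
\emph{Proof:} See Appendix~\ref{apx:energy}.
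\end{lemma}

The first term on the right of \eqref{eq:diss} allows us to bound $c_n$ by a multiple of $\sigma_n$. The factor grows only linearly with the size of the iterates, which is slow enough to yield a global estimate.

\begin{theorem}\label{thm:abstract}
Consider \eqref{eq:rec}, and assume one of the following:
\begin{itemize}
\item[\textup{(A1)}] $\sum_n\|Q\be_n\|<\infty$;
\item[\textup{(A2)}] $\cV$ is a hyperplane, $\kappa>0$, and $v:=V_2((Q\be_n)_n)<\infty$.
\end{itemize}

\textup{(a)} If \eqref{eq:margin} holds, then $(\forall N\in\NN)$
\[
\|\bx_N-\bu_N\|^2+\sum_{n<N}\big(2r\|P\bd_n\|+\kappa\|\bd_n\|^2\big)\le\Gamma^2,
\]
where $\Gamma:=\|\bx_0-\tilde\bu\|+\sum_n\|Q\be_n\|$ under \textup{(A1)}, and
\begin{equation}\label{eq:Gamma}
\Gamma:=\sqrt2\Big(\|\bx_0-\tilde\bu\|+\frac{4v}{\sqrt\kappa}+\frac{8v^2}{r}\Big)
\end{equation}
under \textup{(A2)}.

\textup{(b)} If $\sum_nP\be_n$ converges, then $(\|\bx_n-\tilde\bu\|)_{n\in\NN}$ converges and $\sum_n(\|P\bd_n\|+\kappa\|\bd_n\|^2)<\infty$. If in addition $\cV=\cH$ or \textup{(A2)} holds, then $(\bx_n)_{n\in\NN}$ converges strongly.

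\emph{Proof:} See Appendix~\ref{apx:abstract}.
\end{theorem}

We can now state the extension of \cite[Theorem~2]{FCS}.

\begin{theorem}\label{thm:apsm}
Let $(\Theta_n:\cH\to[0,\infty))_{n\in\NN}$ be continuous convex functions, let $\cK\subset\cH$ be closed and convex, and define
\[
\Omega_n:=\cK\cap\lev\Theta_n,\qquad\Omega:=\textstyle\bigcap_{n\in\NN}\Omega_n.
\]
Suppose that $\Omega$ has a relative interior with respect to a linear variety $\cV$, which may be a single point. Let $S_n$ be the mapping \eqref{eq:sg} for $\Theta_n$ and $\lambda_n\in[0,2]$. Suppose that $\sum_n\be_n$ converges and that one of the following holds:
\begin{itemize}
\item[\textup{(C1)}] $\sum_n\|Q\be_n\|<\infty$, which is automatic if $\cV=\cH$;
\item[\textup{(C2)}] $\cV$ is a hyperplane, $\sup_n\lambda_n<2$, and $V_2((Q\be_n)_n)<\infty$.
\end{itemize}
Then, for every $\bx_0\in\cH$, the perturbed APSM
\begin{equation}\label{eq:apsm}
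\bz_n:=\bx_n+\be_n,\qquad\bx_{n+1}:=P_\cK S_n(\bz_n)
\end{equation}
has the following properties.

\textup{(a)} The sequence $(\bx_n)_{n\in\NN}$ is bounded, and $(\|\bx_n-\bu\|)_{n\in\NN}$ converges for every $\bu\in\Omega$.

\textup{(b)} Assume that $G:=\sup_n\|\Theta_n'(\bz_n)\|<\infty$ and that $(\forall n\in\NN)$ $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$, where $\varepsilon_1,\varepsilon_2>0$. Then $\sum_n\Theta_n(\bz_n)^2<\infty$. If $\cV=\cH$, then $\varepsilon_2=0$ is allowed and $\sum_n\Theta_n(\bz_n)<\infty$.

\textup{(c)} If $\cV=\cH$ or \textup{(C2)} holds, then $(\bx_n)_{n\in\NN}$ converges strongly to some $\hat\bu\in\cK$. If also the assumptions of \textup{(b)} hold and some sequence of subgradients $(\Theta_n'(\hat\bu))_{n\in\NN}$ is bounded, then $\Theta_n(\hat\bu)\to0$.

\textup{(d)} If $\cV=\cH$, the assumptions of \textup{(b)} hold, and $(\forall\varepsilon>0)$
\begin{equation}\label{eq:reg}
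\inf\{\Theta_n(\bz_n)\mid n\in\NN,\ d(\bz_n,\lev\Theta_n)\ge\varepsilon\}>0,
\end{equation}
then $\hat\bu$ lies in the closure of $\bigcup_{m}\bigcap_{n\ge m}\Omega_n$.

\emph{Proof:} See Appendix~\ref{apx:apsm}.
\end{theorem}

\begin{remark}
By Fact~\ref{fact:var}(i), the perturbations in \cite{FCS} meet all of the above requirements on $(\be_n)_{n\in\NN}$. Two differences from \cite[Theorem~2]{FCS} need explanation.

First, part (a) asserts the Opial property \cite{AB} in place of quasi-Fej\'er monotonicity of Type-I. The latter cannot be kept, because for $\cK=\cH$ and $\Theta_n=0$ it is equivalent to $\sum_n\|\be_n\|<\infty$.

Second, the counterpart of \eqref{eq:reg} in \cite{FCS} is imposed at $\bx_n$. It has to be imposed at $\bz_n$, even for summable perturbations. To see this, let $\cH=\cK=\RR$, $\lambda_n=1$, $t_n:=4^{-n-1}$, $x_0=2$, $e_n=-2t_n$, and
\[
\Theta_n(x):=\max\Big\{0,\ \frac{t_nx}{2},\ x-1-t_n,\ \frac{x-1-2t_n}{t_n}\Big\}.
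\]
Then $x_n=1+4t_n\to1$, $\Theta_n'(z_n)=1$, $\Theta_n'(1)=t_n/2$, and $\Theta_n(x_n)=2$, whereas $\Omega_n=(-\infty,0]$ for all $n$.
\end{remark}

\begin{remark}
Suppose that \eqref{eq:margin} is assumed instead of the convergence of $\sum_n\be_n$, so that $\be_n$ need not tend to zero. With $\kappa:=1-\sup_n\lambda_n/2$, the proof of (b) and Theorem~\ref{thm:abstract}(a) give $\sum_n\Theta_n(\bz_n)^2\le G^2\Gamma^2/(\kappa\varepsilon_1^2)$. For $\cV=\cH$ they give
\[
\sum_n\Theta_n(\bz_n)\le\frac{G\|\bx_0-\tilde\bu\|^2}{2r\varepsilon_1}.
\]
\end{remark}

\begin{remark}
Parts (b) and (c) extend to drifting solution sets, for which $\Omega$ may be empty. Suppose that $\bt_n+\cU\subset\Omega_n$ for a convergent sequence $(\bt_n)_{n\ge-1}$, and impose the hypotheses on $\be_n+\bt_{n-1}-\bt_n$ instead of $\be_n$. The same proof then applies to the mappings $S_n(\cdot+\bt_n)-\bt_n$ and $P_\cK(\cdot+\bt_n)-\bt_n$, which generate the sequence $(\bx_n-\bt_{n-1})_{n\in\NN}$.
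\end{remark}

\section{Necessity of the Conditions}\label{sec:nec}
In this section, we fix arbitrary relaxation parameters $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$, where $\varepsilon_1,\varepsilon_2\in(0,1]$. We also fix a nonempty closed convex set $\cC\subset\cH$, and we denote its closed affine hull by $\cA$.

\begin{definition}
An \emph{instance for $\cC$} is a choice of $\cK$, of cost functions with their subgradients, and of $\bx_0\in\cK$, such that $\Omega=\cC$. The set $\cC$ \emph{tolerates} $(\be_n)_{n\in\NN}$ if the iterates \eqref{eq:apsm} converge strongly in every instance for $\cC$.
\end{definition}

This is the type of guarantee given in \cite[Theorem~2(c)]{FCS}; a particular instance may of course withstand more. The following lemma lets us construct instances by prescribing their corrections. We call $\bd\in\cH$ \emph{admissible at} $\bz$ if
\[
(\forall\bu\in\cC)\quad\varepsilon_1\ip{\bd}{\bu-\bz}\ge\|\bd\|^2.
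\]

\begin{lemma}\label{lem:steer}
Let $\bz_n=\bx_n+\be_n$ and $\bx_{n+1}=\bz_n+\bd_n$, where each $\bd_n$ is admissible at $\bz_n$ and some $\bd_n$ is nonzero. Then $(\bx_n)_{n\in\NN}$ is generated by an instance for $\cC$ with $\cK=\cH$ and $1$-Lipschitz cost functions.

\emph{Proof:} See Appendix~\ref{apx:steer}.
\end{lemma}

The next theorem is the main result of this paper.

\begin{theorem}\label{thm:exact}
\textup{(a)} Suppose that $\cC$ has an interior point or is a hyperplane. Then $\cC$ tolerates $(\be_n)_{n\in\NN}$ if and only if $\sum_n\be_n$ converges.

\textup{(b)} Suppose that $\cA$ is a hyperplane with unit normal $\bnu$, that $\cC\neq\cA$, and that $\cC$ has a relative interior with respect to $\cA$. Then $\cC$ tolerates $(\be_n)_{n\in\NN}$ if and only if
\[
\textstyle\sum_n\be_n\text{ converges}\quad\text{and}\quad V_2\big((\ip{\be_n}{\bnu})_n\big)<\infty.
\]
If only the second condition fails, then for every $\bx_0\in\cH$ some instance for $\cC$ has unbounded iterates.

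\textup{(c)} If $\cA$ has codimension at least two, then $\cC$ tolerates no sequence.

\emph{Proof:} See Appendix~\ref{apx:exact}.
\end{theorem}

A convex set that contains a disc of a hyperplane and a point outside that hyperplane has an interior point. Hence (a) and (b) cover all sets admitted in \cite[Theorem~2(c)]{FCS}. In finite dimension, (a)--(c) cover all nonempty closed convex sets. In any dimension, the geometric assumption of \cite{YO05,FCS} is itself equivalent to a resilience property.

\begin{theorem}\label{thm:geometry}
The following are equivalent.
\begin{itemize}
\item[\textup{(i)}] $\cC$ has a relative interior with respect to a hyperplane.
\item[\textup{(ii)}] $\cC$ tolerates every sequence of finite square variation.
\item[\textup{(iii)}] For every sequence of finite square variation, every instance for $\cC$ has bounded iterates.
\end{itemize}
\emph{Proof:} See Appendix~\ref{apx:geometry}.
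\end{theorem}

\begin{example}
Let $\be_n=\xi_n\bnu$, where $\|\bnu\|=1$ and $(\xi_n)_{n\in\NN}$ is as in Fact~\ref{fact:var}(iii), with $m_k=(k+1)^{-q}$, $q\ge0$, and intervals $J_k$ of arbitrary lengths. The result in \cite{FCS} applies only if $q>1$. The exact range is $q>0$ in case (a) of Theorem~\ref{thm:exact}, and $q>1/2$ in case (b) with normal $\bnu$.
\end{example}

\begin{example}
The order $v^2/r$ in \eqref{eq:Gamma} cannot be improved. Let $\cU=[-r,r]\times\{0\}\subset\RR^2$, and start at $(L,0)$ with $L>r$. Project successively onto the half-planes above lines through $(r,0)$ whose slopes increase in small steps from $0$ to $1/2$. Add the perturbation $(0,r)$, which moves the point to the line of slope $1/2$ through $(-r,0)$. Then project onto the half-planes below lines through $(-r,0)$ whose slopes decrease to $0$. All these half-planes contain $\cU$. As the steps are refined, the final point, which lies on the first axis, tends to $(L+(\sqrt5-2)r,0)$. One round can therefore increase $L$ by more than $r/5$. Alternating this round with its mirror image for $m$ rounds gives $v^2=mr^2$ and an increase of more than $v^2/(5r)$.
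\end{example}

\section{Application to MIMO Detection}
The detectors in \cite{FCS} estimate a vector of transmitted symbols from a received signal $\by$ and a channel matrix $\bH$. They apply \eqref{eq:apsm} in a Euclidean space, with the box $\cK=\cB:=\{\bx\mid\|\bx\|_\infty\le a_{\max}\}$, $a_{\max}>0$, and the costs
\[
\Theta_n(\bx):=\big(\|\bH\bx-\by\|^2-\vartheta_n\big)_+ .
\]
Their perturbations are multiples of vectors $\mathbf v_n$ that point toward the constellation, and their convergence proof needs summable weights. Theorem~\ref{thm:apsm} removes this restriction.

\begin{prop}\label{prop:mimo}
Suppose that $\liminf_n\vartheta_n>\min_{\bx\in\cB}\|\bH\bx-\by\|^2$, that $\lambda_n\in[\varepsilon_1,2]$ with $\varepsilon_1>0$, and that $\sum_n\be_n$ converges. Then $\sum_n\Theta_n(\bz_n)<\infty$, and $(\bx_n)_{n\in\NN}$ converges to a point $\hat\bu\in\cB$ with $\|\bH\hat\bu-\by\|^2\le\liminf_n\vartheta_n$.
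\end{prop}
\begin{proof}
Choose $\vartheta$ strictly between the minimum and the lower limit. The open set $\{\bx\mid\|\bH\bx-\by\|^2<\vartheta\}$ meets $\cB$, so it meets the interior of $\cB$. Hence $\bigcap_{n\ge n_0}\Omega_n$ has an interior point for some $n_0$. Every subgradient of $\Theta_n$ at $\bx$ has norm at most $2\|\bH^T(\bH\bx-\by)\|$, which is bounded on bounded sets. Now apply Theorem~\ref{thm:apsm}(a)--(c) with $\cV=\cH$ from iteration $n_0$ on. The last claim follows from $\Theta_n(\hat\bu)\to0$.
\end{proof}

For example, split the iterations into epochs of arbitrary finite lengths, and choose summable radii $r_k$. At the start of epoch $k$, set $\bw:=\Null$. In each iteration, project $\bw+\mathbf v_n$ onto the ball of radius $r_k$ about the origin, call the result $\bw^+$, use $\be_n:=\bw^+-\bw$, and replace $\bw$ by $\bw^+$. Then $\sum_n\be_n$ converges, although only the net displacement in each epoch is limited. One may also add independent zero-mean dither with summable variances, whose series converges almost surely by the Khinchin--Kolmogorov theorem. Proposition~\ref{prop:mimo} guarantees convergence of these detectors; we make no claim about their symbol error ratios.

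\section{Conclusion}
For every solution set covered by the strong convergence theorem in \cite{FCS}, we have identified exactly the perturbations under which the APSM is guaranteed to converge. We have also shown that these sets are the only ones that withstand all perturbations of finite square variation. The classification is complete in finite dimension. In infinite dimension, we have not determined the tolerated sequences for sets that have empty interior in a closed affine hull of codimension at most one.

\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:shift}}\label{apx:shift}
We have $\bz_n-\bu_{n+1}=\bx_n-\bu_n+Q\be_n$. Adding $\bd_n$ and applying $P$ gives $\bp_{n+1}=\bp_n+P\bd_n$. Let $\bw\in\cV-\cV$ with $\|\bw\|\le r$. By \eqref{eq:margin}, $\bu_{n+1}+\bw\in\cU$, so
\begin{align*}
\kappa\|\bd_n\|^2&\le\|\bz_n-\bu_{n+1}-\bw\|^2-\|\bx_{n+1}-\bu_{n+1}-\bw\|^2\\
&=\sigma_n+2\ip{P\bd_n}{\bw}.
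\end{align*}
Minimizing over $\bw$ yields \eqref{eq:diss}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:energy}}\label{apx:energy}
We may assume $N>m$. For $i\le n$, let $L_{i,n}:=\sum_{k=i}^{n-1}|\delta_k|$. To a block of indices $[i,j)$ with $m\le i<j\le N$ we associate $L:=L_{i,j}$ and
\begin{gather*}
E:=\sum_{n=i}^{j-1}(g_n^2-h_n^2),\qquad C:=\sum_{n=i}^{j-1}c_n,\\
\omega:=\max_{i\le k<l\le j}\Big|\sum_{n=k}^{l-1}\xi_n\Big|.
\end{gather*}

\emph{Step 1: an upper bound for $E$.} With $s_n:=\sum_{k=i}^{n-1}\xi_k$,
\begin{equation}\label{eq:h}
h_n=h_i+s_n+\sum_{k=i}^{n-1}\delta_k,\quad g_n=h_i+s_{n+1}+\sum_{k=i}^{n-1}\delta_k.
\end{equation}
Hence $g_n^2-h_n^2=2\xi_n\big(h_i+\sum_{k=i}^{n-1}\delta_k\big)+s_{n+1}^2-s_n^2$. Summing over the block and exchanging the order of summation, we obtain
\begin{align}
E&=2h_is_j+2\sum_{k=i}^{j-2}\delta_k(s_j-s_{k+1})+s_j^2\notag\\
&\le2\omega(|h_i|+L_{i,j-1})+\omega^2.\label{eq:E}
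\end{align}

\emph{Step 2: a lower bound for $C$.} Let $A:=|h_i|-\omega$ and $\phi_n:=(A-L_{i,n})_+$. For $i\le n<j$, \eqref{eq:h} gives $|g_n|\ge\phi_n$ and $|h_{n+1}|\ge\phi_{n+1}$. Moreover, $|\delta_n|\ge\phi_n-\phi_{n+1}\ge0$. Thus $c_n\ge\phi_n^2-\phi_{n+1}^2$, and
\begin{equation}\label{eq:C}
C\ge(A)_+^2-(A-L)_+^2\ge\big(\min\{(A)_+,L\}\big)^2.
\end{equation}

\emph{Step 3: choice of the blocks.} Call $[i,j)$ \emph{full} if $L+\omega\ge|h_i|$. Starting from $i=m$, let $j\le N$ be the smallest index for which $[i,j)$ is full, or let $j=N$ if there is none. Repeat from $j$ until $N$ is reached. This partitions $[m,N)$ into blocks, of which only the last can fail to be full.

For a full block of the partition, $L\ge(A)_+$, so \eqref{eq:C} gives $|h_i|\le\omega+\sqrt C$. Also $L_{i,j-1}\le|h_i|$; this is trivial if $j=i+1$, and otherwise it follows from the minimality of $j$. By \eqref{eq:E},
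\[
E\le4\omega|h_i|+\omega^2\le4\omega\sqrt C+5\omega^2.
\]
If the last block is not full, then $L<A$, so \eqref{eq:C} gives $L\le\sqrt C$. By \eqref{eq:h}, $|h_i|\le|h_N|+\omega+L$, and \eqref{eq:E} yields
\[
E\le2\omega|h_N|+4\omega\sqrt C+3\omega^2.
\]
The blocks are disjoint, so their values $\omega^2$ add up to at most $v^2$. Summing over the blocks and using the Cauchy--Schwarz inequality proves the lemma.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:abstract}}\label{apx:abstract}
(a) Let $D_n:=\|\bx_n-\bu_n\|$ and $\Sigma_N:=\sum_{n<N}\sigma_n$. By \eqref{eq:diss}, $\sigma_n\ge0$, and it suffices to prove
\begin{equation}\label{eq:goal}
(\forall N\in\NN)\quad D_N^2+\Sigma_N\le\Gamma^2.
\end{equation}

Assume (A1). Since $D_{n+1}^2+\sigma_n\le(D_n+\|Q\be_n\|)^2$, we have
\[
(D_{n+1}^2+\Sigma_{n+1})^{1/2}\le(D_n^2+\Sigma_n)^{1/2}+\|Q\be_n\|,
\]
and \eqref{eq:goal} follows by induction.

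Assume (A2), and let $\bnu$ be a unit normal of $\cV$. We use the notation of Lemma~\ref{lem:energy} with $h_n:=\ip{\bx_n-\tilde\bu}{\bnu}$ and $\xi_n:=\ip{\be_n}{\bnu}$. Then $\delta_n=\ip{\bd_n}{\bnu}$, $D_n^2=\|\bp_n\|^2+h_n^2$, and
\begin{equation}\label{eq:sigma}
\sigma_n=\|\bp_n\|^2-\|\bp_{n+1}\|^2+g_n^2-h_{n+1}^2.
\end{equation}
Fix $M\in\NN$, and let $R:=\max_{n\le M}\|\bp_n\|$. For $n<M$, \eqref{eq:sigma} and Proposition~\ref{prop:shift} give $\delta_n^2\le\sigma_n/\kappa$ and
\[
|g_n^2-h_{n+1}^2|\le\sigma_n+2R\|P\bd_n\|\le(1+R/r)\sigma_n.
\]
Since $|s|+|t|=\max\{|s+t|,|s-t|\}$ and $\kappa\le1$, it follows that
\begin{equation}\label{eq:c}
c_n=\max\{|g_n^2-h_{n+1}^2|,\delta_n^2\}\le B\sigma_n,\quad B:=\frac1\kappa+\frac Rr.
\end{equation}
For $N\le M$, we sum \eqref{eq:sigma} and apply Lemma~\ref{lem:energy}:
\begin{align*}
\|\bp_N\|^2+h_N^2+\Sigma_N&=D_0^2+\sum_{n<N}(g_n^2-h_n^2)\\
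&\le D_0^2+2v|h_N|+4v\sqrt{B\Sigma_N}+5v^2.
\end{align*}
We have $2v|h_N|\le h_N^2/2+2v^2$ and $4v\sqrt{B\Sigma_N}\le\Sigma_N/2+8Bv^2$. With $\alpha:=D_0+4v/\sqrt\kappa$ and $\gamma:=8v^2/r$, we obtain
\begin{align}
\|\bp_N\|^2+\tfrac12(h_N^2+\Sigma_N)&\le D_0^2+(7+8/\kappa)v^2+\gamma R\notag\\
&\le\alpha^2+\gamma R.\label{eq:boot}
\end{align}
Taking the maximum over $N\le M$ gives $R^2\le\alpha^2+\gamma R$, so $R\le\alpha+\gamma$. The right side of \eqref{eq:boot} is therefore at most $(\alpha+\gamma)^2=\Gamma^2/2$. As $M$ is arbitrary, this proves \eqref{eq:goal}.

(b) After discarding finitely many iterations, we may assume that \eqref{eq:margin} holds with $r=\rho/2$. Part (a) then gives the summability claim. Consequently $\bp_n$ converges, and so does $P\bx_n=\bp_n+P\bu_n$. This proves strong convergence if $\cV=\cH$.

Under (A1), $D_n+\sum_{k\ge n}\|Q\be_k\|$ is nonincreasing, so $D_n$ converges. Hence $\|Q(\bx_n-\tilde\bu)\|^2=D_n^2-\|\bp_n\|^2$ converges, and so does $\|\bx_n-\tilde\bu\|$.

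Under (A2), it remains to show that $h_n$ converges. By \eqref{eq:goal} and \eqref{eq:c}, $|h_n|\le\Gamma$ and $c_n\le(1/\kappa+\Gamma/r)\sigma_n$, so $C_m:=\sum_{n\ge m}c_n\to0$. By Fact~\ref{fact:var}(ii), $v_m:=V_2((\xi_n)_{n\ge m})\to0$. For $N\ge m$, Lemma~\ref{lem:energy} and $h_{n+1}^2-g_n^2\le c_n$ give
\[
h_N^2-h_m^2\le2v_m\Gamma+4v_m\sqrt{C_m}+5v_m^2+C_m.
\]
Thus $\limsup_nh_n^2\le\liminf_nh_n^2$, and $|h_n|$ converges. Finally, $h_{n+1}-h_n=\xi_n+\delta_n\to0$. If $\lim_n|h_n|>0$, the sign of $h_n$ is therefore eventually constant. In either case, $h_n$ converges.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:apsm}}\label{apx:apsm}
Let $\cU\subset\Omega$ be as in \eqref{eq:disc}, and let $\kappa:=1-\sup_n\lambda_n/2$. By Fact~\ref{fact:sg}, the mappings
\begin{equation}\label{eq:inter}
S_0,\ P_\cK,\ S_1,\ P_\cK,\ \dots
\end{equation}
are $\kappa$-attracting relative to $\Omega$. We apply Theorem~\ref{thm:abstract}(b) to them with the perturbations $\be_0,\Null,\be_1,\Null,\dots$. Conditions (C1) and (C2) imply (A1) and (A2), respectively. At the even indices, the iterates are the points $\bx_n$ of \eqref{eq:apsm}, and the corrections are $S_n(\bz_n)-\bz_n$.

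(a) The sequence $\|\bx_n-\tilde\bu\|$ converges, so $(\bx_n)_{n\in\NN}$ is bounded. Let $\bu\in\Omega$. By convexity, $\Omega$ contains the disc $(\bu+\cU)/2$, which is parallel to $\cU$ and has center $\bu':=(\bu+\tilde\bu)/2$. Hence $\|\bx_n-\bu'\|$ converges as well, and so does
\[
\|\bx_n-\bu\|^2=2\|\bx_n-\bu'\|^2-\|\bx_n-\tilde\bu\|^2+\tfrac12\|\bu-\tilde\bu\|^2.
\]

(b) By \eqref{eq:loss}, $\Theta_n(\bz_n)\le(G/\varepsilon_1)\|S_n(\bz_n)-\bz_n\|$. The norms on the right are square summable if $\kappa>0$, and they are summable if $\cV=\cH$.

(c) Strong convergence follows from Theorem~\ref{thm:abstract}(b), and $\hat\bu\in\cK$ because $\cK$ is closed. Since $\be_n\to\Null$, also $\bz_n\to\hat\bu$. By (b) and the subgradient inequality,
\[
0\le\Theta_n(\hat\bu)\le\Theta_n(\bz_n)+\|\Theta_n'(\hat\bu)\|\,\|\bz_n-\hat\bu\|\to0.
\]

(d) We use the convexity argument of \cite{YO05}. By (b) and \eqref{eq:reg}, $d(\bz_n,\lev\Theta_n)\to0$, so there are points $\bw_n\in\lev\Theta_n$ with $\bw_n\to\hat\bu$. For $t\in(0,1)$, the point
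\[
(1-t)\hat\bu+t\tilde\bu=(1-t)\bw_n+t\Big(\tilde\bu+\frac{1-t}{t}(\hat\bu-\bw_n)\Big)
\]
belongs to $\cK$. For all large $n$, the vector in the large parentheses lies in the ball $\cU$, so the point belongs to $\Omega_n$. Letting $t\to0$ completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:steer}}\label{apx:steer}
If $\bd_n=\Null$, let $\Theta_n:=0$. Otherwise, let
\[
\ell_n(\bx):=\frac{\|\bd_n\|}{\lambda_n}-\frac{\ip{\bd_n}{\bx-\bz_n}}{\|\bd_n\|},
\]
choose $\eta_n\in(0,1]$ with $\eta_nd(\bz_n,\cC)<\ell_n(\bz_n)$, and define $\Theta_n:=\max\{\ell_n,\eta_nd(\cdot,\cC)\}$. This function is nonnegative, convex, and $1$-Lipschitz. Admissibility and $\lambda_n\ge\varepsilon_1$ give $\ell_n\le0$ on $\cC$, so $\lev\Theta_n=\cC$. Near $\bz_n$ we have $\Theta_n=\ell_n$, so $S_n(\bz_n)=\bz_n+\bd_n$. Since some $\bd_n$ is nonzero, $\Omega=\cC$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}\label{apx:exact}
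The instance $\cK=\cH$, $\Theta_0=d(\cdot,\cC)$, $\Theta_n=0$ for $n\ge1$ shows that no set tolerates a sequence whose series diverges. We therefore assume that $\sum_n\be_n$ converges. Any divergent sequence built from admissible corrections then has a nonzero correction, so Lemma~\ref{lem:steer} applies to it.

(a) If $\cC$ has an interior point, use Theorem~\ref{thm:apsm}(c). If $\cC$ is a hyperplane, translate so that $\cC=\{\bnu\}^\perp$ with $\|\bnu\|=1$. By \eqref{eq:inter}, it suffices to consider \eqref{eq:rec} with mappings that are $\kappa$-attracting relative to $\cC$, where $\kappa\in(0,1]$. Then $(\forall\bu\in\cC)$
\[
\|\bz_n\|^2-\|\bx_{n+1}\|^2+2\ip{\bd_n}{\bu}\ge\kappa\|\bd_n\|^2.
\]
This forces $\bd_n\perp\cC$, so $P_\cC(\bx_n)$ converges. With $h_n:=\ip{\bx_n}{\bnu}$ and $g_n:=\ip{\bz_n}{\bnu}$, the inequality becomes $g_n^2-h_{n+1}^2\ge\kappa(h_{n+1}-g_n)^2$. Hence $h_{n+1}=(1-\alpha_n)g_n$ for some $\alpha_n\in[0,2/(1+\kappa)]$.

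Let $\tau_n:=\sum_{k\ge n}\ip{\be_k}{\bnu}$, which tends to zero, and let $t_n:=h_n+\tau_n$. Then
\[
t_{n+1}=(1-\alpha_n)t_n+\alpha_n\tau_{n+1}.
\]
Since $|1-\alpha_n|+\kappa\alpha_n\le1$, we get $|t_{n+1}|\le\max\{|t_n|,|\tau_{n+1}|/\kappa\}$. Thus $\limsup_n|t_n|\le\max\{|t_m|,\sup_{k>m}|\tau_k|/\kappa\}$ for every $m$, so $|t_n|$ converges. If its limit is positive, then $|t_{n+1}/t_n|\to1$ and $\liminf_nt_{n+1}/t_n\ge1-2/(1+\kappa)>-1$, so the sign of $t_n$ is eventually constant. Hence $t_n$ and $h_n$ converge.

(b) Sufficiency is Theorem~\ref{thm:apsm}(c). For necessity, suppose that $\xi_n:=\ip{\be_n}{\bnu}$ has infinite square variation. By Fact~\ref{fact:var}(i), so does every tail. Joining families of intervals from successive tails, and including the gaps between the intervals, we find $n_0<n_1<\cdots$ such that
\[
\chi_k:=\sum_{n_k<n\le n_{k+1}}\xi_n\quad\text{satisfies}\quad\sum_k\chi_k^2=\infty.
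\]
Take $\bw\in\cA\setminus\cC$, translate so that $P_\cC(\bw)=\Null$, and let $\ba:=\bw/\|\bw\|$. Then $\ba\perp\bnu$, and every $\bu\in\cC$ satisfies $\ip{\bu}{\bnu}=0$ and $\ip{\bu}{\ba}\le0$.

Let $\bx_0$ be arbitrary, and let $\mu:=\varepsilon_1/3$. For $n=n_k$, define
\begin{gather*}
g_k:=\ip{\bz_n}{\bnu},\qquad\theta_k:=\frac{g_k^2}{2+2\|\bz_n\|},\\
\bd_n:=-\mu(g_k\bnu+\theta_k\ba).
\end{gather*}
For all other $n$, let $\bd_n:=\Null$. At $n=n_k$ we have $\theta_k\|\bz_n\|\le g_k^2/2$ and $\theta_k\le|g_k|/2$, so $(\forall\bu\in\cC)$
\[
\varepsilon_1\ip{\bd_n}{\bu-\bz_n}\ge\tfrac32\mu^2g_k^2\ge\mu^2(g_k^2+\theta_k^2)=\|\bd_n\|^2.
\]
The corrections are thus admissible. Since $\chi_k=g_{k+1}-(1-\mu)g_k$, we have $\sum_kg_k^2=\infty$. If $(\bx_n)_{n\in\NN}$ were bounded, then $(\bz_n)_{n\in\NN}$ would be bounded and $\sum_k\theta_k=\infty$. But then
\[
\ip{\bx_N}{\ba}=\Big\langle\bx_0+\sum_{n<N}\be_n,\ba\Big\rangle-\mu\sum_{k:\,n_k<N}\theta_k\to-\infty,
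\]
a contradiction.

(c) Translate so that $\Null\in\cC$. Identify a two-dimensional subspace orthogonal to $\cC$ with $\mathbb C$, and let $\zeta(\cdot)$ be the orthogonal projector onto it. For $\varphi\in[0,1]$, let
\begin{equation}\label{eq:mult}
m(\varphi):=1-\varepsilon_1\sin^2\varphi+\mathrm i\,\varepsilon_1\sin\varphi\cos\varphi.
\end{equation}
The correction $\bd:=(m(\varphi)-1)\zeta(\bz)$ multiplies $\zeta(\bz)$ by $m(\varphi)$. It is admissible at $\bz$, because both sides of the defining inequality equal $\varepsilon_1^2|\zeta(\bz)|^2\sin^2\varphi$. Moreover, $\cos\varphi\le|m(\varphi)|\le1$, and $\arg m(\varphi)\sim\varepsilon_1\varphi$ as $\varphi\to0$.

Since $\sum_n\be_n$ converges, there are $n_1<n_2<\cdots$ such that $\chi_k:=\sum_{n_k<n\le n_{k+1}}\zeta(\be_n)$ satisfies $\sum_k|\chi_k|\le1$. Use the above correction with $\varphi=1/k$ at $n=n_k$, and use $\Null$ elsewhere. Let $\zeta_k:=\zeta(\bz_{n_k})$ and $M_k:=\prod_{1\le j<k}m(1/j)$. Then $\zeta_{k+1}=m(1/k)\zeta_k+\chi_k$, so
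\[
\frac{\zeta_k}{M_k}=\zeta_1+\sum_{1\le j<k}\frac{\chi_j}{M_{j+1}}.
\]
We have $|M_k|\ge M:=\prod_{j\ge1}\cos(1/j)>0$. Choose $\bx_0$ such that $|\zeta_1|>1/M$. Then $\zeta_k/M_k$ has a nonzero limit. The argument of $M_k$ tends to infinity in steps that tend to zero, so $M_k$ diverges. Hence $\zeta_k$ diverges, and so does $\bx_n=\bz_n-\be_n$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:geometry}}\label{apx:geometry}
Theorem~\ref{thm:apsm}(c) and Fact~\ref{fact:var}(ii) show that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails, and translate so that $\Null\in\cC$. Then $\cA$ has codimension at least two, or $\cC$ has empty interior in $\cA$. In each case, we construct perturbations of finite square variation and admissible corrections with unbounded iterates. By Lemma~\ref{lem:steer}, this contradicts (iii).

\emph{Case 1: codimension at least two.} We work in the plane used in \eqref{eq:mult}. By continuity, for every large $N$ there is $\varphi_N=O(1/N)$ with $\arg m(\varphi_N)=\pi/N$. The numbers $m(\varphi_N)^N$ are real and tend to $-1$.

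Start at $R_0:=1$, and suppose that round $k$ begins at the real point $(-1)^kR_k$ with $R_k>0$. The round consists of $N$ iterations with multiplier $m(\varphi_N)$. Its first perturbation is $(-1)^k/(k+1)$, and the others vanish. If $N$ is chosen large enough, the round ends at $(-1)^{k+1}R_{k+1}$ with $R_{k+1}\ge R_k+1/(2k+2)$. Thus $R_k\to\infty$, while the square variation is finite by Fact~\ref{fact:var}(iii).

\emph{Case 2: empty interior in $\cA$.} Let $s(\ba):=\sup_{\bu\in\cC}\ip{\ba}{\bu}$.

\emph{Step 1: almost orthogonal normals.} We claim that, for every finite dimensional subspace $\cF\subset\cA$ and every $\eta>0$, there is a unit vector $\ba\in\cA$ with
\begin{equation}\label{eq:normal}
s(\ba)\le\eta\quad\text{and}\quad\|P_\cF(\ba)\|\le\eta.
\end{equation}
Let $\bu_1=\Null,\bu_2,\dots,\bu_l\in\cC$ have mean $\bar\bu$, and let $\delta>0$. There is $\bw\in\cA\setminus\cC$ with $\|\bw-\bar\bu\|\le\delta$. The unit vector $\ba\in\cA$ in the direction of $\bw-P_\cC(\bw)$ satisfies $s(\ba)\le\ip{\ba}{\bw}\le\ip{\ba}{\bar\bu}+\delta$. The nonnegative numbers $s(\ba)-\ip{\ba}{\bu_i}$ therefore add up to at most $l\delta$. Hence $0\le s(\ba)\le l\delta$, and $|\ip{\ba}{\bu_i}|\le l\delta$ for all $i$. The span of $\cC$ is dense in $\cA$, so we can first choose the $\bu_i$ such that their span approximates an orthonormal basis of $\cF$ as closely as we wish. Taking $\delta$ small then gives \eqref{eq:normal}.

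\emph{Step 2: the perturbations.} We use integrated Haar functions, as in the L\'evy--Ciesielski construction of Brownian motion. For $k\ge1$, let $J:=4^k$ and $\mathcal D_k:=\{j2^{-J}\mid0<j<2^J\}$. Each $t\in\mathcal D_k$ is the midpoint of exactly one dyadic interval $I_t\subset[0,1]$, and $\sum_{t\in\mathcal D_k}|I_t|=4^k$. Let $\psi_t$ equal $|I_t|^{-1/2}$ on the left half of $I_t$, $-|I_t|^{-1/2}$ on the right half, and zero elsewhere. These functions are orthonormal in $L^2[0,1]$. For an orthonormal family $(\bff_{k,t})$ in $\cH$, to be chosen in Step~3, define
\[
\bm\gamma_k(\tau):=2^{-k}\sum_{t\in\mathcal D_k}\Big(\int_0^\tau\psi_t\Big)\bff_{k,t},\quad\tau\in[0,1].
\]
Then $\bm\gamma_k(0)=\bm\gamma_k(1)=\Null$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|\bm\gamma_k(\tau)-\bm\gamma_k(\tau')\|^2\le4^{-k}|\tau-\tau'|.
\end{equation}
Enumerate the pairs $(k,t)$ lexicographically by $n\in\NN$. Let $\bff_n:=\bff_{k,t}$, $\bw_n:=\bm\gamma_k(t)$, and $\be_n:=\bw_n-\bw_{n-1}$, where $\bw_{-1}:=\Null$.

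For fixed $k$, consider the sequence that equals $\bw_n$ at the indices belonging to $k$ and vanishes elsewhere. It samples $\bm\gamma_k$ at nondecreasing arguments, so by \eqref{eq:bessel} its increments have square variation at most $2^{-k}$. Summing over $k$ gives $V_2((\be_n)_n)\le1$ and $\|\bw_n\|\le1$. The numbers
\[
b_n:=\ip{\bw_n}{\bff_n}=2^{-k-1}|I_t|^{1/2}\in(0,1)
\]
do not depend on the choice of the orthonormal family. Their squares add up to $1/4$ for each $k$, so $\sum_nb_n^2=\infty$.

\emph{Step 3: the corrections.} Choose $\ba_n$ recursively by \eqref{eq:normal}, with $\cF=\mathrm{span}\{\ba_j\mid j<n\}$ and $\eta=\eta_n:=2^{-n-3}b_n$. Let $(\bff_n)_{n\in\NN}$ be the Gram--Schmidt orthonormalization of $(\ba_n)_{n\in\NN}$, so that $\|\ba_n-\bff_n\|\le2\eta_n$. Let $\bx_0:=\Null$ and $\bd_n:=-\varepsilon_1b_n\ba_n/2$. Then $\bz_n=\bw_n+\sum_{j<n}\bd_j$, where the sum lies in $\cF$ and has norm at most $n$. Consequently,
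\[
\ip{\ba_n}{\bz_n}-s(\ba_n)\ge b_n-(n+3)\eta_n\ge b_n/2,
\]
which shows that $\bd_n$ is admissible at $\bz_n$. Finally,
\[
\Big\|\sum_{j<n}b_j\ba_j\Big\|\ge\Big(\sum_{j<n}b_j^2\Big)^{1/2}-2\sum_{j\in\NN}\eta_j\to\infty,
\]
so $\bx_n=\bw_{n-1}+\sum_{j<n}\bd_j$ is unbounded.\hfill$\square$

\end{document}
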